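# $1-e^{-\gamma^2}$ Is the Threshold for Sublogarithmic Adaptivity in Monotone Matroid Maximization with Generic Submodularity Ratio $\gamma$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider maximizing a normalized monotone set function with generic submodularity ratio at least $\gamma$, for fixed $\gamma\in(0,1)$, over a matroid on $n$ elements. Algorithms are randomized and make polynomially many value queries, and only these queries count toward adaptivity. Sequential algorithms approach the ratio $1-e^{-\gamma}$, whereas the low-adaptivity guarantee of Sun, Xu, Zhang and Zhou approaches $1-e^{-\gamma^2}$. We prove that the square marks a sharp threshold. No algorithm with $o(\log n)$ rounds beats $1-e^{-\gamma^2}$ by a constant, even under a cardinality constraint. A matching algorithm shows that, for fixed small $\varepsilon>0$ and large $n$, the ratio $1-e^{-\gamma^2}-\varepsilon$ takes $\Theta_\varepsilon(\log n/\log\log n)$ rounds, while $1-e^{-\gamma^2}+\varepsilon$ takes $\Theta_\gamma(\log n/\log(1/\varepsilon))$ rounds.

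**Keywords:** Non-submodular optimization · Matroid constraint · Generic submodularity ratio · Adaptive complexity · Lower bound

## 1 Introduction

The optimal ratio for monotone submodular maximization over a matroid is $1-1/e$ [4,16]. Balkanski and Singer [2] asked how many rounds of parallel queries such problems need. They proved that any constant ratio requires $\Omega(\log n/\log\log n)$ rounds, already under a cardinality constraint. For matroids of rank $k$ and fixed $\varepsilon$, the ratio $1-1/e-\varepsilon$ is attainable in $O(\log n\log k)$ rounds [1,5]; see also [8]. Li, Liu and Vondrák [14] showed that, for $r$ up to a small power of $n$, algorithms with $r$ rounds fall short of $1-1/e$ by $\Omega(\min\{1/r,\log^2 n/r^3\})$. This loss vanishes as $r$ grows.

For non-submodular functions, Das and Kempe [7] introduced the submodularity ratio, and Harshaw et al. [12] proved a tight query lower bound in terms of it. We use the stronger *generic submodularity ratio* $\gamma$, also called the diminishing-returns ratio: a marginal value can grow by a factor of at most $1/\gamma$ when elements are added. Gong et al. [11] analyzed continuous greedy for this class. The ratio $1-e^{-\gamma}-\varepsilon$ is now known on every matroid, by the sequential algorithms of Lu et al. [15] and Fu et al. [9].

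The low-adaptivity guarantees have a different exponent. Sun, Xu, Zhang and Zhou [18] extended the adaptive sequencing method of [1]. For $\gamma$ near 1, they state the ratio $1-e^{-\gamma^2}-O(\varepsilon)$ for an algorithm that computes a fractional solution in polylogarithmically many rounds. Cui et al. [6] obtain the same exponent under a cardinality constraint with logarithmically many rounds. We ask whether the second factor of $\gamma$ is a real cost of parallelism.

### 1.1 Our Contribution

The second factor is unavoidable exactly when the number of rounds is sublogarithmic. Throughout, $\gamma\in(0,1)$ is fixed and known, and $\mathcal F_\gamma$ is the class of normalized monotone functions with generic submodularity ratio at least $\gamma$. Algorithms are randomized, access $f$ through polynomially many value queries, and are judged by expected value. Our main theorem is the lower bound.

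**Theorem 1.1.** *Fix $c>0$ and $\varepsilon\in(0,1)$. For every algorithm with at most $c\ln n$ rounds and all large $n$, there are $f\in\mathcal F_\gamma$ and a cardinality constraint on which its expected value is at most*
$$\Big(1-\exp\big(-\gamma^2-\gamma(1-\gamma)e^{-1/c}\big)+\varepsilon\Big)\mathrm{OPT}.$$
*This holds even if the algorithm may return a fractional point, valued by the multilinear extension.*

The next theorem shows that both the limit $1-e^{-\gamma^2}$ and the exponential decay in $1/c$ are correct.

**Theorem 1.2.** *For $f\in\mathcal F_\gamma$, any matroid and all large $n$, an independent set can be found with*

*(a) ratio $1-e^{-\gamma^2}-\varepsilon$ in $O\big(\frac{\log n}{\varepsilon\log\log n}\big)$ rounds, for any fixed $\varepsilon\in(0,1)$;*

*(b) ratio $1-e^{-\gamma^2}+\exp\big(-\frac{100}{c\gamma^2(1-\gamma)}\big)$ in at most $c\ln n$ rounds, for any fixed $c\in(0,1]$.*

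**Corollary 1.3.** *Fix $\varepsilon>0$ small enough in terms of $\gamma$. For large $n$, the ratio $1-e^{-\gamma^2}-\varepsilon$ has adaptive complexity $\Theta_\varepsilon(\log n/\log\log n)$. The ratio $1-e^{-\gamma^2}+\varepsilon$ has adaptive complexity between*
$$\frac{\ln n}{\ln(1/\varepsilon)}\qquad\text{and}\qquad\frac{100}{\gamma^2(1-\gamma)}\cdot\frac{\ln n}{\ln(1/\varepsilon)}.$$

Thus the ratio of [18] is attainable for every $\gamma$, with an integral solution and in $o(\log n)$ rounds, and it is optimal in that regime. To our knowledge, the best published round lower bound for a constant ratio below $1-e^{-\gamma}$ on $\mathcal F_\gamma$ was that of [2], and no sublogarithmic algorithm had been published for this class.

### 1.2 Technical Overview

The hard instance has random layers that can only be learned one per round, as in [2]. The layers shrink by a constant factor, as in [14]. The submodular penalty of [14] is quadratic, so an algorithm can dilute it by spreading its solution over many layers. Our penalty is a sum of discounted running maxima, and it remains linear however the solution is spread. It costs one factor of $\gamma$. The use of maxima to shield later coordinates goes back to Nemirovski [17].

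A hidden optimum, in the spirit of [12], costs another factor of $\gamma$. The two mechanisms violate submodularity on disjoint sets of elements. Their losses therefore multiply in the exponent, while the generic ratio stays at least $\gamma$.

The algorithm avoids rounding by using the Poisson exchange process of Ganz Rozenman et al. [10], which Fu et al. [9] applied to $\mathcal F_\gamma$ sequentially. We run it in long batches without queries. Each batch is guided by a gradient at a point slightly ahead of the current one, an idea also used in [8]. A multiplicative cap on the direction keeps this gradient valid up to a factor of $\gamma$ throughout the batch. Whenever the cap binds on an optimal element, the weight of that element grows by a large factor, so this happens rarely. For part (b), we also measure the true gains of the batch and use them to update the weights.

### 1.3 Organization

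Section 2 fixes notation and tools. Section 3 describes the hard instance and the algorithm, and Sect. 4 analyzes them. Section 5 concludes.

## 2 Preliminaries

Let $|N|=n$, and let $f:2^N\to\mathbb R_{\ge0}$ be monotone with $f(\emptyset)=0$. Write $D_b(S)=f(S+b)-f(S-b)$. Then $f\in\mathcal F_\gamma$ means
$$D_b(S)\ge\gamma D_b(S')\qquad\text{for all } b\in N \text{ and } S\subseteq S'\subseteq N.\tag{1}$$

For $x\in[0,1]^N$, the random set $R(x)$ contains each $b$ independently with probability $x_b$. The multilinear extension is $F(x)=\mathbb E f(R(x))$, and $\partial_bF(x)=\mathbb E D_b(R(x))$. For vectors, $x(S)=\sum_{b\in S}x_b$, and $\wedge$ is the coordinatewise minimum.

We delete the loops of the matroid and let $P$ be the convex hull of its independent sets. The maximum value of an independent set is $\mathrm{OPT}$.

**Definition 2.1.** An algorithm has *$r$ rounds* if its queries to $f$ form $r$ batches, each determined by its random choices and the answers to earlier batches. As in [1,18], computation with the matroid does not count toward rounds.

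**Proposition 2.1.** *Let $f\in\mathcal F_\gamma$.*

*(a) If $x\le x'$, then $\partial_bF(x)\ge\gamma\,\partial_bF(x')$.*

*(b) If $A$ is independent and $0<t\le1$, then $\frac{d}{dt}F(t\mathbf 1_A)\le \mathrm{OPT}/(\gamma t)$.*

*Proof.* For (a), couple $R(x)\subseteq R(x')$ and apply (1). For (b), put $\phi(t)=F(t\mathbf 1_A)$. By (a), $\mathrm{OPT}\ge\phi(t)=\int_0^t\phi'(s)\,ds\ge\gamma t\phi'(t)$. □

By (a), the continuous generic ratio of [18] equals the discrete one, so our results apply to both.

We use two standard tools. The first is Brualdi's exchange theorem [3], applied after padding both sets to bases with dummy elements.

**Lemma 2.1.** *For independent sets $A,B$ there is a map $\pi_{A,B}:B\to A\cup\{\bot\}$ such that each $A-\pi_{A,B}(b)+b$ is independent, $\pi_{A,B}$ is the identity on $A\cap B$, and each element of $A$ has at most one preimage. Here $A-\bot=A$.*

The second is the bound $\Pr[|Y-\mathbb EY|\ge t]\le2\exp(-t^2/(2\mathbb EY+2t/3))$ for hypergeometric $Y$ [13, Theorems 2.1 and 2.10]. For $0<\xi\le1$ and $\tau>0$, it gives
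$$\Pr\big[|Y-\mathbb EY|\ge\xi\,\mathbb EY+\tau\big]\le2e^{-\xi\tau/3}.\tag{2}$$

## 3 The Hard Instance and the Adaptive Algorithm

### 3.1 The Hard Instance

Put $\eta=\varepsilon/8$, and choose constants $e^{-1/c}<\rho<\sigma<1$ with $\sigma\le e^{-1/c}+\eta$. Let
$$r=\lfloor c\ln n\rfloor,\qquad m=r+1,\qquad \alpha=\frac{1-c\ln(1/\rho)}3>0,\qquad k=\lceil n^\alpha\rceil .$$
The constraint is $|S|\le k$.

Partition $N$ uniformly at random into $X_1,\dots,X_m,O$ with the following sizes. Take $|O|=k$, $|X_m|=k^2$ and $|X_j|=\lceil|X_{j+1}|/\rho\rceil$ for $2\le j<m$. These sets have total size $O(k^2\rho^{-r})=O(n^{1-\alpha})$, and $X_1$ receives the remaining elements. For large $n$, we thus have $|X_{j+1}|\le\rho|X_j|$ for all $j<m$.

For $u\in\mathbb R_{\ge0}^m$, define the penalty
$$\Pi(u)=(1-\sigma)\sum_{j=1}^{\infty}\ \max_{1\le i\le\min\{j,m\}}\sigma^{\,j-i}u_i .$$
For $S\subseteq N$, let
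$$u_j(S)=\max\Big\{0,\frac{|S\cap X_j|}{k}-\frac\eta m\Big\},\qquad \psi(S)=\frac{|S\setminus O|}{k}-(1-\gamma)\Pi(u(S)).$$
The hidden set $O$ enters through
$$h(t)=\begin{cases}e^{-\gamma t},&0\le t\le\eta,\\ e^{-\gamma\eta}(1+\eta-t),&\eta\le t\le1.\end{cases}$$
The objective is
$$f(S)=\min\Big\{1-\eta,\ 1-e^{-\gamma\psi(S)}\,h\big(|S\cap O|/k\big)\Big\}.\tag{3}$$
Since $h(1)\le\eta$, we have $\mathrm{OPT}=f(O)=1-\eta$.

### 3.2 The Adaptive Algorithm

The first routine moves an independent set in a direction $d\in P$ without querying $f$. Decompositions and exchange maps are chosen by fixed rules.

> **Algorithm 1.** Exchange$(A,d,s,s')$
>
> 1. Write $d=\sum_B\beta_B\mathbf 1_B$ as a convex combination of independent sets.
> 2. For each pair $(B,b)$ with $b\in B$, run an independent Poisson clock of rate $\beta_B/t$ during $t\in[s,s']$.
> 3. When the clock $(B,b)$ rings, set $A\leftarrow A-\pi_{A,B}(b)+b$.
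> 4. Return $A$ at time $s'$.

Let $A_t$ be the set at time $t$, and suppose all coordinates of $d$ are positive. For $b\in N$, define a random set $R_b$ as follows. Run the process. Independently, draw $t$ uniformly from $[s,s']$, and draw $B\ni b$ with probability $\beta_B/d_b$. Then keep each element of $A_t-\pi_{A_t,B}(b)$ independently with probability $t$. The *arrival gain* of $b$ is
$$a_b=\mathbb E D_b(R_b).$$
Sampling $R_b$ needs no queries, so all arrival gains can be estimated in one round.

Put $\theta=(1-\gamma)/2$. The main algorithm takes an integer $T\ge16$ and a number $\kappa\in[0,\theta/2]$, and uses
$$\delta=\frac1{\sqrt T},\qquad L=\frac{\delta T}2,\qquad\lambda=\frac{1-2\delta}T,\qquad s_i=\delta+i\lambda .$$

> **Algorithm 2.** Look-Ahead Exchange
>
> Set $A\leftarrow\emptyset$ and $p\leftarrow\frac1n\mathbf 1$. For $i=1,\dots,T$:
>
> 1. Set $x\leftarrow s_i\mathbf 1_A$, $w\leftarrow x+\delta p$ and $Q\leftarrow\{q\in P:q\le Lp\}$.
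> 2. *(One round.)* Compute an estimate $\hat g$ of $g=\nabla F(w)$.
> 3. Let $y$ maximize $V(q)=\langle\hat g,q\rangle+\kappa\langle\hat g,q\wedge\theta p\rangle$ over $Q$. Set $d\leftarrow(1-\delta)y+\delta p$.
> 4. *(One round.)* Compute an estimate $\hat a$ of the arrival gains $a$ of Exchange$(A,d,s_{i-1},s_i)$.
> 5. Let $z$ maximize $\langle\hat a,q\rangle$ over $\{q\in Q:\kappa q\le y\}$.
> 6. Set $A\leftarrow$ Exchange$(A,d,s_{i-1},s_i)$, using fresh randomness, and $p\leftarrow(p+y+z)/3$.
>
> Return $A$.

The vectors $p$ and $d$ are always positive and lie in $P$. Also $w\le\mathbf 1$, because $s_T=1-\delta$. Steps 3 and 5 are linear programs over the matroid polytope and make no queries to $f$.

Each coordinate of $\hat g$ and $\hat a$ is an average of $\lceil(n/(\gamma\delta))^2\rceil$ independent samples. By (1), every sample lies in $[0,\mathrm{OPT}/\gamma]$. Hence the errors $\Delta_g=\|\hat g-g\|_1$ and $\Delta_a=\|\hat a-a\|_1$ satisfy
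$$\mathbb E\Delta_g\le\delta\,\mathrm{OPT},\qquad \mathbb E\Delta_a\le\delta\,\mathrm{OPT}.\tag{4}$$
The algorithm has $2T$ rounds and makes $O(n^3T^2/\gamma^2)$ queries.

## 4 Analysis

### 4.1 The Lower Bound

We begin with three properties of the penalty.

**Lemma 4.1.**

*(a) Raising one coordinate of $u$ by $t\ge0$ raises $\Pi(u)$ by an amount in $[0,t]$.*

*(b) $(1-\sigma)\sum_ju_j\le\Pi(u)\le\sum_ju_j$.*

*(c) If $u_{j+1}\le\sigma u_j$ for all $i\le j<m$, then $\Pi(u)=\Pi(u_1,\dots,u_i,0,\dots,0)$.*

*Proof.* Raising $u_i$ by $t$ affects only the maxima with $j\ge i$, and raises the $j$th by at most $\sigma^{j-i}t$. Summing gives (a), and (a) gives the upper bound in (b). For $j\le m$, the $j$th maximum is at least $u_j$, which gives the lower bound. Under the hypothesis of (c), $\sigma^{j-l}u_l\le\sigma^{j-i}u_i$ whenever $i<l\le\min\{j,m\}$. So the coordinates after $i$ affect no maximum. □

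**Lemma 4.2.** *The function (3) belongs to $\mathcal F_\gamma$.*

*Proof.* Let $\tilde f$ be the second term of the minimum in (3). Clearly $\tilde f(\emptyset)=0$. Consider adding an element $b\notin S$.

If $b\notin O$, then by Lemma 4.1(a) the value $\psi$ increases by some $t\in[\gamma/k,1/k]$. The marginal of $\tilde f$ is
$$e^{-\gamma\psi(S)}h(|S\cap O|/k)\cdot(1-e^{-\gamma t}).$$
The first factor is positive and nonincreasing in $S$. The second lies between $1-e^{-\gamma^2/k}$ and $1-e^{-\gamma/k}$, and by concavity the ratio of these numbers is at least $\gamma$. This proves (1) for $b$.

If $b\in O$, the marginal is $e^{-\gamma\psi(S)}\int_0^{1/k}|h'(|S\cap O|/k+t)|\,dt$. Below $\eta$, the function $|h'|$ decreases from $\gamma$ to $\gamma e^{-\gamma\eta}$. Above $\eta$, it equals $e^{-\gamma\eta}$. So $|h'(t)|\ge\gamma|h'(t')|$ for $t\le t'$ away from the breakpoint, which again proves (1).

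All these marginals are nonnegative, so $\tilde f\in\mathcal F_\gamma$. Finally, the marginal of $f$ is the minimum of the marginal of $\tilde f$ and $\max\{0,1-\eta-\tilde f(S)\}$. The latter is nonincreasing in $S$, so truncation preserves (1). □

Next we show that a round reveals only one layer. The function
$$f_i(S)=\min\Big\{1-\eta,\ 1-\exp\Big(-\gamma\Big[\frac{|S|}k-(1-\gamma)\Pi\big(u_1(S),\dots,u_i(S),0,\dots,0\big)\Big]\Big)\Big\}$$
depends on the partition only through $X_1,\dots,X_i$.

**Lemma 4.3.** *Let $1\le i\le r$. Conditioned on any $X_1,\dots,X_{i-1}$, each fixed set $S$ satisfies $f(S)=f_i(S)$ with probability $1-e^{-\Omega(k/m)}$.*

*Proof.* Suppose first that $|S|>\eta k^2/2$. By Lemma 4.1(b), both $\psi(S)$ and the square bracket in $f_i(S)$ are at least $\gamma(\eta k/2-1)$. For large $n$, both functions then equal $1-\eta$.

Now let $|S|\le\eta k^2/2$. At least $k^2$ elements lie outside the known layers, and they are partitioned uniformly. Thus $|S\cap O|$ is hypergeometric with mean at most $\eta k/2$. By (2), $|S\cap O|\le\eta k$ except with probability $e^{-\Omega(k)}$.

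For $j\ge i$, put $Y_j=|S\cap X_j|$. These variables are hypergeometric, and $\mathbb EY_{j+1}\le\rho\,\mathbb EY_j$. Choose a constant $\xi\in(0,1)$ with $(1+\xi)\rho\le(1-\xi)\sigma$, and let $\tau=(1-\sigma)\eta k/(2m)$. By (2), except with probability $2me^{-\xi\tau/3}$, all $i\le j<m$ satisfy
$$Y_{j+1}\le(1+\xi)\rho\,\mathbb EY_j+\tau\le\sigma(1-\xi)\mathbb EY_j+\tau\le\sigma Y_j+2\tau .$$
This says that $Y_{j+1}/k-\eta/m\le\sigma(Y_j/k-\eta/m)$, so $u_{j+1}(S)\le\sigma u_j(S)$.

When both events hold, Lemma 4.1(c) and the identity $h(t)=e^{-\gamma t}$ on $[0,\eta]$ give $f(S)=f_i(S)$. □

A solution that misses $O$ pays both factors of $\gamma$.

**Lemma 4.4.** *If $x\in[0,1]^N$ and $x(N)\le k$, then*
$$F(x)\le1-e^{-\gamma(\gamma+(1-\gamma)\sigma)}+\eta+x(O)/k.$$

*Proof.* We have $\sum_ju_j(S)\ge|S\setminus O|/k-\eta$. So Lemma 4.1(b) gives
$$\psi(S)\le\big(\gamma+(1-\gamma)\sigma\big)|S|/k+\eta .$$
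Since $h(t)\ge1-t$, we also have $f(S)\le1-e^{-\gamma\psi(S)}+|S\cap O|/k$. Take $S=R(x)$ and apply Jensen's inequality, using $\mathbb E|R(x)|\le k$. □

*Proof of Theorem 1.1.* Fix the random choices of the algorithm. We may assume that it respects its query bound and returns a feasible point on every sequence of answers.

Consider the run in which round $i$ is answered by $f_i$. Its queries in round $i$ are determined by $X_1,\dots,X_{i-1}$. Since $k/m=n^{\Omega(1)}$, Lemma 4.3 and a union bound show that this run coincides with the run on $f$ with probability $1-o(1)$.

Its output $x$ is determined by $X_1,\dots,X_r$. Given these layers, $O$ is a uniform $k$-subset of the remaining $k^2+k$ elements, so $\mathbb E\,x(O)\le1$. By Lemma 4.4, the choice of $\sigma$ and the bound $f\le1$, the expected value of the true output is at most
$$1-\exp\big(-\gamma^2-\gamma(1-\gamma)e^{-1/c}\big)+2\eta+o(1).$$
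The bound survives averaging over the algorithm's random choices, so it holds for some fixed partition. Dividing by $\mathrm{OPT}=1-\eta$, with $\eta=\varepsilon/8$, completes the proof. □

### 4.2 The Upper Bound

Now let $f\in\mathcal F_\gamma$ be arbitrary, and let $O=\{o_1,o_2,\dots\}$ be an optimal independent set. Put $O_j=\{o_1,\dots,o_j\}$ and $v_{o_j}=f(O_j)-f(O_{j-1})$, so that $v(O)=\mathrm{OPT}$.

The next three lemmas concern a single iteration $i$, conditioned on everything before its Step 6. We write $s=s_{i-1}$ and $s'=s_i$, and $A$ denotes the set at the start of the iteration. The first lemma adapts the drift computation of [9,10].

**Lemma 4.5.** $\mathbb EF(s'\mathbf 1_{A_{s'}})-F(s\mathbf 1_A)\ge\lambda\langle a,d\rangle$.

*Proof.* Between rings, $F(t\mathbf 1_{A_t})$ grows at rate $\sum_{e\in A_t}\partial_eF(t\mathbf 1_{A_t})$. A ring of $(B,b)$, with $e=\pi_{A_t,B}(b)$, changes it by
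$$t\,\partial_bF(t\mathbf 1_{A_t-e})-t\,\partial_eF(t\mathbf 1_{A_t}),$$
where $\partial_\bot F=0$. This clock has rate $\beta_B/t$.

For each $B$, every $e\in A_t$ has at most one preimage. Since $\sum_B\beta_B=1$ and $\nabla F\ge0$, the growth between rings covers all the negative terms. The forward equation of this finite-state process therefore gives
$$\frac d{dt}\mathbb EF(t\mathbf 1_{A_t})\ge\sum_b\sum_{B\ni b}\beta_B\,\mathbb E\,\partial_bF\big(t\mathbf 1_{A_t-\pi_{A_t,B}(b)}\big).$$
The integral of the right side over $[s,s']$ is $\lambda\sum_bd_ba_b$. □

The look-ahead point $w$ dominates the whole batch. This has three consequences.

**Lemma 4.6.**

*(a) $a\ge\gamma g$.*

*(b) $\delta\langle a,p\rangle\ge\gamma(F(w)-F(x))$.*

*(c) There are numbers $0\le\omega_o\le\min\{v_o,g_o,a_o\}$, for $o\in O$, with $\omega(O)\ge\gamma(\mathrm{OPT}-F(w))$.*

*Proof.* Condition on the time $t$ in the definition of $R_b$. Let $W$ be the set of elements that have a clock ringing during $[s,t]$. Elements belong to $W$ independently, with $\Pr[e\in W]\le d_e(t-s)/s$, and $A_t\subseteq A\cup W$.

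Hence $R_b$ can be coupled to lie inside $R(t\mathbf 1)\cap(A\cup W)$, where $R(t\mathbf 1)$ is independent of $W$. This last set has independent coordinates. Since $t\le2s$, $d\le Lp$ and $2L=\delta T\le\delta/\lambda$, its vector of marginals is at most
$$t\mathbf 1_A+2(t-s)d\ \le\ w(t):=x+\frac{t-s}\lambda\,\delta p\ \le\ w .$$
So $R_b$ can be coupled to lie inside $R(w(t))$, and also inside $R(w)$.

The second coupling and (1) give (a). The first coupling and (1) give
$$\delta\langle a,p\rangle\ge\frac{\gamma\delta}\lambda\int_s^{s'}\langle\nabla F(w(t)),p\rangle\,dt=\gamma(F(w)-F(x)),$$
which is (b).

For (c), let $R=R(w)$ and $\omega_{o_j}=\gamma\,\mathbb E[f(R\cup O_j)-f(R\cup O_{j-1})]$. Telescoping and monotonicity give the bound on $\omega(O)$. For every $S\subseteq R\cup O_{j-1}$, (1) gives
$$\gamma\big(f(R\cup O_j)-f(R\cup O_{j-1})\big)\le\gamma D_{o_j}(R\cup O_{j-1})\le D_{o_j}(S).$$
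Take $S=O_{j-1}$, $S=R$ and, under the coupling, $S=R_{o_j}$. Taking expectations gives the three upper bounds on $\omega_{o_j}$. □

The losses of the iteration are charged to the sets
$$J=\{o\in O:\max\{y_o,z_o\}=Lp_o\},\qquad H=\{o\in O:\kappa z_o\ge\theta p_o\}.$$
Put $\mu=1-\kappa(\gamma+\theta)$ and $\nu=\gamma\mu(1+\kappa)$. Since $\gamma+\theta=1-\theta$ and $\kappa\le\theta/2$, we have
$$0<\mu\le1,\qquad\gamma(1+\kappa\theta/2)\le\nu\le1.\tag{5}$$

The next lemma is where a positive $\kappa$ improves the factor $\gamma$ to $\nu$.

**Lemma 4.7.** $\langle a,y\rangle\ge\nu\,\omega(O)-v(J)-\kappa v(H)-3(\Delta_g+\Delta_a)$.

*Proof.* Let $U=\{o\in O\setminus J:y_o<\theta p_o\}$. For small $t>0$, the point $y'=(1-t)y+t\mathbf 1_{O\setminus J}$ lies in $Q$. As $\hat g\ge0$, it satisfies
$$V(y')\ge(1-t)V(y)+t\big(\hat g(O\setminus J)+\kappa\hat g(U)\big).$$
The optimality of $y$ and Lemma 4.6(c) give
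$$V(y)\ge\hat g(O\setminus J)+\kappa\hat g(U)\ge\omega(O)-v(J)+\kappa\,\omega(U)-2\Delta_g.\tag{6}$$

Let $I=O\setminus(J\cup U\cup H)$. Every $o\in I$ has $z_o<Lp_o$ and $\kappa z_o<\theta p_o\le y_o$. So $(1-t)z+t\mathbf 1_I$ is feasible in Step 5 for small $t>0$. Hence $\langle\hat a,z\rangle\ge\hat a(I)$, and
$$\langle a,z\rangle\ge\omega(O)-v(J)-\omega(U)-v(H)-2\Delta_a.\tag{7}$$

Both $p$ and $z$ lie in $Q$, so $\langle\hat g,p\rangle\le V(y)$ and $\langle\hat g,z\rangle\le V(y)$. The first of these inequalities implies $\langle\hat g,y\rangle\ge(1-\kappa\theta)V(y)$. The vector $y-\gamma\mu\kappa z$ lies in $[0,1]^N$, so Lemma 4.6(a) gives
$$\langle a,y-\gamma\mu\kappa z\rangle\ge\gamma\langle\hat g,y-\gamma\mu\kappa z\rangle-\Delta_g\ge\gamma(1-\kappa\theta-\kappa\gamma)V(y)-\Delta_g .$$
Equivalently,
$$\langle a,y\rangle\ge\gamma\mu\big(V(y)+\kappa\langle a,z\rangle\big)-\Delta_g.$$
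Substitute (6) and (7). The terms in $\omega(U)$ cancel, and (5) yields the claim. □

Write $J_i$ and $H_i$ for these sets in iteration $i$, and put $\Lambda=\ln n+T\ln3$. If $\kappa=0$, then every $H_i$ is empty, and terms with denominator $\ln(\theta/\kappa)$ are read as zero.

**Lemma 4.8.** *In every run,*
$$\sum_iv(J_i)\le\frac{\Lambda}{\ln L}\,\mathrm{OPT},\qquad\sum_iv(H_i)\le\frac{\Lambda}{\ln(\theta/\kappa)}\,\mathrm{OPT}.$$

*Proof.* The weight $p_o$ starts at $1/n$ and never exceeds 1. Each iteration multiplies it by at least $1/3$. The factor is at least $L/3$ when $o\in J_i$, and at least $\theta/(3\kappa)$ when $o\in H_i$. So $o$ belongs to at most $\Lambda/\ln L$ of the sets $J_i$, and to at most $\Lambda/\ln(\theta/\kappa)$ of the sets $H_i$. Multiply by $v_o$ and sum over $O$. □

We can now bound the value of the output.

**Theorem 4.1.** *Algorithm 2 has approximation ratio at least*
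$$1-e^{-\gamma^2(1+\kappa\theta/2)}-\frac\Lambda T\Big(\frac4{\ln T}+\frac{\kappa}{\ln(\theta/\kappa)}\Big)-\frac{10}{\sqrt T}.$$

*Proof.* Put $\Gamma=(1-\delta)\gamma\nu\le\gamma$. In iteration $i$, let $\ell_i=v(J_i)+\kappa v(H_i)+3(\Delta_g+\Delta_a)$. By Lemmas 4.6 and 4.7 and the inequality $F(w)\ge F(x)$,
$$\langle a,d\rangle\ge\Gamma(\mathrm{OPT}-F(w))+\gamma(F(w)-F(x))-\ell_i\ge\Gamma(\mathrm{OPT}-F(x))-\ell_i .$$
By Proposition 2.1(b),
$$\Gamma\big(F(x)-F(s_{i-1}\mathbf 1_A)\big)\le\lambda\,\mathrm{OPT}/\delta\le\delta\,\mathrm{OPT}.$$

Let $\Phi_i$ be the expectation of $F(s_i\mathbf 1_A)$ after iteration $i$, with $\Phi_0=0$. Lemma 4.5 now gives
$$\mathrm{OPT}-\Phi_i\le(1-\lambda\Gamma)(\mathrm{OPT}-\Phi_{i-1})+\lambda(\mathbb E\ell_i+\delta\,\mathrm{OPT}).$$
Unroll this recurrence, using $\lambda\le1/T$, (4) and Lemma 4.8:
$$\mathrm{OPT}-\Phi_T\le\Big(e^{-(1-2\delta)\Gamma}+\frac\Lambda{T\ln L}+\frac{\kappa\Lambda}{T\ln(\theta/\kappa)}+7\delta\Big)\mathrm{OPT}.$$
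Here $e^{-(1-2\delta)\Gamma}\le e^{-\gamma\nu}+3\delta$, and $L\ge T^{1/4}$ because $T\ge16$. By monotonicity, the output has expected value at least $\Phi_T$. The claim follows from (5). □

*Proof of Theorem 1.2.* For (a), take $\kappa=0$ and $T=\lceil9\ln n/(\varepsilon\ln\ln n)\rceil$. The error terms in Theorem 4.1 sum to $4\varepsilon/9+o(1)$.

For (b), put $M=1/(\gamma^2\theta)=2/(\gamma^2(1-\gamma))\ge27/2$. Take
$$T=\lfloor(c/2)\ln n\rfloor,\qquad\kappa=\theta e^{-48M/c}.$$
Since $\gamma^2(1+\kappa\theta/2)\le1$, we have
$$e^{-\gamma^2}-e^{-\gamma^2(1+\kappa\theta/2)}\ge\frac{\gamma^2\kappa\theta}{2e}\ge\frac\kappa{6M}.$$
For large $n$ we have $\Lambda/T\le4/c$, so the error terms sum to at most $\kappa/(12M)+o(1)$. The ratio therefore exceeds $1-e^{-\gamma^2}$ by at least
$$\frac{\kappa}{12M}-o(1)\ge\frac{e^{-48M/c}}{12M^2}-o(1)\ge e^{-50M/c}.$$
Here we used $\theta\ge1/M$, $12M^2\le e^M$ and $c\le1$. □

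*Proof of Corollary 1.3.* The first claim combines Theorem 1.2(a) with the lower bound of [2], since normalized monotone submodular functions belong to $\mathcal F_\gamma$.

For the second claim, apply Theorem 1.1 with $c=1/\ln(1/\varepsilon)$ and accuracy $\varepsilon/2$. It bounds the ratio by
$$1-e^{-\gamma^2}+\gamma(1-\gamma)\varepsilon+\varepsilon/2<1-e^{-\gamma^2}+\varepsilon.$$
The upper bound is Theorem 1.2(b) with $c=100/(\gamma^2(1-\gamma)\ln(1/\varepsilon))$, which is at most 1 for small $\varepsilon$. □

## 5 Conclusions

For each fixed $\gamma\in(0,1)$, the optimal ratio on $\mathcal F_\gamma$ over matroids tends to $1-e^{-\gamma^2}$ whenever the number of rounds is both $\omega(\log n/\log\log n)$ and $o(\log n)$. With $c\ln n$ rounds, for fixed $c\le1$, it exceeds this value by $e^{-\Theta_\gamma(1/c)}$. Our two bounds differ in the constant of this exponent, and the exact ratio as a function of $c$ remains open. We have also not optimized the number of queries or parallelized the matroid computations.
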